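# Lower Bounds for the Alternate Policy Gradient Estimator with Linear Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternate policy gradient estimator of Garg et al. (2022) escapes saturated softmax policies by responding to errors in its critic. We show what this costs when the critic is linear and some of its error is permanent. Our results concern one-step, two-action tasks whose mean rewards are exactly linear in the actor's features.

For every $\varepsilon>0$, we give a noiseless task with three states and two features on which online actor-critic with the alternate estimator almost surely ends within $\varepsilon$ of the *worst* return. The regular estimator ends within $\varepsilon$ of the best. This holds for every initialization, every constant actor stepsize, and every constant critic stepsize that does not overshoot. On the same task, no bounded rule for choosing the critic's weights gives the alternate estimator sublinear regret. Moreover, in a monotone family containing both estimators, every member either needs exponential time to escape saturation or almost surely fails to converge to this task's optimal policy. Finally, for a tile-coded actor with a bias feature, we show that the alternate estimator has linear regret on some task whenever its least-mean-squares critic is less expressive than a lookup table, and we prove a local converse for noiseless tasks.

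## 1 INTRODUCTION

Policy gradient (PG) methods learn slowly once a softmax policy has concentrated on a poor action, because the usual likelihood-ratio estimator nearly vanishes there (Mei et al., 2020). Garg et al. (2022) call this the *regular* estimator. They propose an *alternate* one, which omits the gradient of the softmax normalizer and updates only the preference of the sampled action. The alternate estimator is unbiased when the critic is exact. When the critic is optimistic, its bias moves the policy out of saturation.

The case for accepting this bias is that it disappears as the critic learns. Garg et al. analyze tabular bandits and report good empirical results with tile coding and neural networks, so it is natural to seek guarantees under function approximation. There, part of the critic's error never disappears. One could still hope for a guarantee when the mean squared error is small, when the rewards are linear in the features, or when the stepsizes and initialization are well chosen. Failing that, some compromise between the two estimators might keep the benefits of both. We show that these hopes fail already in tasks that last a single step.

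**Contributions:** We construct a noiseless three-state task on which the alternate estimator converges to a nearly worst policy while the regular estimator becomes nearly optimal (Theorem 1). On this task, the alternate estimator has linear regret under every bounded sequence of affine baselines (Theorem 2). Within a monotone family of estimators, any member that improves on the order of the regular estimator's escape time fails to converge to the optimal policy (Theorem 3). For shared features and for tile-coded actors, both with a bias, we determine exactly which linear critics keep the optimal policy attainable in all noiseless realizable tasks (Theorems 4 and 5). All results concern the sampled algorithm, without timescale separation or an ODE approximation.

## 2 PRELIMINARIES

### Tasks and Features

In round $t$, a state $S_t$ is drawn independently from a distribution $\mu$ with full support on a finite set $\mathcal S$. The agent picks $A_t\in\{+1,-1\}$ and receives a reward $R_t$ with conditional mean $r(S_t,A_t)$ and $|R_t|\le r_{\max}$. The episode then ends. The task is *noiseless* if $R_t=r(S_t,A_t)$.

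The actor has features $x_s$ and the critic has features $\phi_s$. They are *shared* if $\phi=x$. A task is *realizable* if $r(s,a)=\rho_a^\top x_s$ for some vectors $\rho_+,\rho_-$ and every state has a unique optimal action $a_s^*$.

Let $\pi^*$ be the optimal policy, $v_s^*=r(s,a_s^*)$, and $\mathcal J^*=\sum_s\mu_sv_s^*$. We write $\mathcal J_t$ for the expected return of the current policy $\pi_t$, and $\epsilon_t(s)=\pi_t(-a_s^*|s)$ for its probability of a mistake. The regret is $\mathrm{Reg}_T=\sum_{t<T}(\mathcal J^*-\mathcal J_t)$. The symbol $\mathbb E_t$ conditions on everything before round $t$, and $\Delta f_t=f_{t+1}-f_t$.

### Online Linear Actor-Critic

With preferences $w_a^\top x_s$, the softmax policy depends only on $u=w_+-w_-$. It is $\pi_t(a|s)=\sigma(a\ell_t(s))$, where $\ell_t(s)=u_t^\top x_s$ and $\sigma$ is the logistic function. The critic predicts $b_t(s)=\omega_t^\top\phi_s$. The online algorithm of Garg et al. becomes

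$$
\delta_t=R_t-b_t(S_t),\qquad \Delta\omega_t=\beta\delta_t\phi_{S_t},\qquad \Delta u_t=\alpha\,\psi\big(A_t\ell_t(S_t)\big)\,\delta_tA_tx_{S_t}. \tag{1}
$$

The *gain* $\psi$ specifies the estimator:

$$
\psi^{\rm ALT}(m)=1,\qquad \psi^{\rm REG}(m)=2\sigma(-m).
$$

Stepsizes are *admissible* if $\alpha>0$, $\beta>0$, and $\beta\|\phi_s\|^2\le1$ for all $s$. The last condition says that a critic update does not overshoot its target. It holds in the tile-coding experiments of Garg et al.

## 3 A THREE-STATE COUNTEREXAMPLE

In our example, the actor and the critic are affine functions of one scalar input.

**Example 1.** Fix $N\ge50$. The features are shared, and $r(s,a)=a\,d_s$, where $d_s=\rho^\top x_s$ and $\rho=(-1-5/N,\;5/N)$.

| $s$ | $x_s$ | $\mu_s$ | $d_s$ | $a_s^*$ |
|---|---|---|---|---|
| 1 | $(1,-N)$ | $1/(N+2)$ | $-6-5/N$ | $-1$ |
| 2 | $(1,1)$ | $N/(N+2)$ | $-1$ | $-1$ |
| 3 | $(1,N)$ | $1/(N+2)$ | $4-5/N$ | $+1$ |

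Expected returns range over $[-\mathcal J^*,\mathcal J^*]$, where $\mathcal J^*=(N+10)/(N+2)$. The critic can approximate the value function $v_\pi$ of *every* policy with mean squared error at most $76/N$, by using the constant $v_\pi(2)$.

**Theorem 1 (Opposite limits).** *Run (1) on noiseless Example 1, with any admissible stepsizes and any initial weights. Almost surely:*

**(a)** *With the alternate estimator, $\pi_t$ converges to the deterministic policy $(-1,+1,+1)$, and $\pi_t(a_2^*|2)\le e^{-\alpha t}$ for all large $t$. Hence*
$$\lim_t\mathcal J_t=-\mathcal J^*+\frac{20}{N+2}.$$

**(b)** *With the regular estimator, $\pi_t(a_2^*|2)\to1$. Hence*
$$\liminf_t\mathcal J_t\ge\mathcal J^*-\frac{20}{N+2}.$$

Here the alternate estimator creates sub-optimal saturation, even if it starts arbitrarily close to the optimal policy. Proofs for this section are in §B.

**All three critic errors push in the same direction:** The optimal values form a V shape. The best affine fit is therefore optimistic at state 2 and pessimistic at states 1 and 3. Optimism weakens the correct action at state 2. Pessimism keeps reinforcing the correct actions at the other two states, which steepens the logit and also favors the wrong action at state 2.

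To quantify this, let $h_t=\ell_t(2)$ and

$$
K_s=x_2^\top x_s,\qquad \lambda_s=\mu_sa_s^*K_s,\qquad\text{so that}\qquad K=(1-N,\,2,\,1+N),\quad \lambda=\frac{(N-1,\,-2N,\,N+1)}{N+2}.
$$

Direct calculation gives

$$
\sum_s\lambda_sx_s=0,\qquad \kappa:=\sum_s\lambda_sv_s^*=2\lambda_3d_3\ge7. \tag{2}
$$

The mean action at $s$ is $a_s^*(1-2\epsilon_t(s))$, and $\sum_s\lambda_sb_t(s)=0$ for every affine $b_t$. The alternate estimator therefore satisfies

$$
\mathbb E_t\Delta h_t=\alpha\Big(\kappa+2\sum_s\lambda_s\epsilon_t(s)b_t(s)\Big). \tag{3}
$$

### No Bounded Affine Critic Repairs the Estimator

Optimal behavior requires $h_t<0$. By (3), the critic can oppose the upward drift of $h_t$ only to the extent that the policy makes mistakes. This gives a lower bound that does not depend on how the critic is trained.

**Theorem 2 (Arbitrary critic training).** *Run the alternate actor on Example 1, with or without reward noise. Before each round, let an arbitrary rule, which may know the task, choose an affine baseline $b_t$ and an actor stepsize $\alpha_t\ge0$. Suppose that $|b_t(s)|\le B$ for a constant $B\ge1$, that the $\alpha_t$ are uniformly bounded, and that $\sum_t\alpha_t=\infty$. Then, almost surely,*

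$$
\liminf_{T\to\infty}\frac{\sum_{t<T}\alpha_t(\mathcal J^*-\mathcal J_t)}{\sum_{t<T}\alpha_t}\ge\frac{18}{NB}.
$$

For constant $\alpha$ this is linear regret. The theorem covers exact least-squares critics, permanently optimistic critics, and two-timescale schedules.

## 4 A TRADE-OFF BETWEEN ESCAPE AND CONVERGENCE

The alternate gain does not decay as the sampled action becomes certain, whereas the regular gain decays like $e^{-m}$. We now consider the rates in between.

Call $\psi$ a *monotone gain* if it is positive, bounded and nonincreasing, and $e^m\psi(m)$ is nondecreasing. Let

$$
\Gamma=\lim_{m\to\infty}e^m\psi(m)\in(0,\infty].
$$

The regular estimator has $\Gamma=2$. We have $\Gamma=\infty$ for the alternate estimator, for every mixture of the two that gives it positive weight, and for the gains $(1-\pi(A|S))^\theta$ with $0<\theta<1$.

**Theorem 3 (Slow escape or non-convergence).** *Let $\psi$ be a monotone gain.*

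**(a)** *Suppose $\Gamma<\infty$. Consider a single state with $x=1$, and any rewards and baselines with $|\delta_t|\le B$. If $|u_0|=D\ge1$, then*
$$\mathbb P\Big(\max_{t\le T}|u_t-u_0|\ge1\Big)\le\alpha B\,(\Gamma+\sup\psi)\,e^{1-D}\,T.$$

**(b)** *Suppose $\Gamma=\infty$. Run (1) on Example 1, with or without reward noise, using any admissible stepsizes and any initial weights. Then $\mathbb P(\pi_t\to\pi^*)=0$.*

Thus a monotone gain that escapes saturation of depth $D$ in $o(e^D)$ steps cannot converge to the optimal policy of Example 1, however slight its improvement is. The proof is in §C.

## 5 HOW LARGE THE CRITIC MUST BE

We next consider general features. Throughout this section, the vectors $x_s$ are distinct and the actor has a *bias*, meaning that some linear function of $x_s$ equals one at every state. The critic can represent every function on $\mathcal S$ exactly when the $\phi_s$ are linearly independent. We call such a critic *tabular*.

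**Theorem 4 (Non-tabular critics fail).** *Fix $\mu$ and a non-tabular critic. Assume that either*

1. *the features are shared, or*
2. *the $x_s$ have equal norms and positive pairwise inner products, while the $\phi_s$ are arbitrary.*

*Then there is a realizable mean reward with the following property. With or without reward noise, the alternate estimator satisfies $\liminf_T\mathrm{Reg}_T/T\ge\gamma$ almost surely, for all admissible stepsizes and initial weights. The constant $\gamma>0$ does not depend on the stepsizes or the initial weights.*

Condition 2 holds for every tile coding with a bias feature, when the states are its cells. The next result shows that the condition on the critic is sharp.

**Theorem 5 (Local converse).** *Fix a noiseless realizable task and an admissible $\beta$. Use either the alternate estimator with a tabular critic, or the regular estimator with any linear critic. For all sufficiently small $\alpha$ and every $\eta>0$, there are initial weights from which $\pi_t\to\pi^*$ with probability at least $1-\eta$.*

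Call $\pi^*$ *attainable* if some admissible stepsizes and initial weights give $\pi_t\to\pi^*$ with positive probability. Under either condition of Theorem 4, the alternate estimator makes $\pi^*$ attainable in all noiseless realizable tasks **if and only if the critic is tabular**.

For instance, take $n$ binary inputs with one tiling per input. The actor has $2n+1$ features. The alternate estimator needs $2^n$ critic features for this guarantee, while the regular estimator achieves it with any linear critic. Proofs are in §D.

## 6 RELATED WORKS

The unbiased alternate estimator also appears in Young (2019). With two actions, it has the form of the actor update of Barto et al. (1983) without traces.

The closest precedent for our mechanism comes from neuroscience. Frémaux et al. (2010) split reward-modulated Hebbian rules into a covariance term and an unsupervised bias, and argue that suppressing the bias requires a stimulus-specific reward prediction. Higgins and Herzog (2018) find that overlapping representations are especially susceptible to it. The observation that such a bias can be harmful is theirs. We add almost-sure lower bounds over all initializations and admissible stepsizes, an obstruction for arbitrary bounded critic training, and an exact condition on the features.

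Several other failures are known. Young and Sutton (2020) exhibit convergence to the worst policy when approximate successor values are used to compare actions. Our tasks have no successor values: the critic is only a baseline, and the state distribution is fixed. Chung et al. (2021) show that natural PG with a low baseline can commit to a poor arm with positive probability. Mei and Osband (2026) accelerate escape with a gated gradient, and show that it can have a sub-optimal interior fixed point under shared parameters. Their gate depends on the advantage and lies outside our family. Theorem 3 excludes convergence to the optimum from every initialization, for a whole family of estimators.

For the regular estimator, Mei et al. (2024) prove almost-sure convergence in bandits with any constant stepsize. Our proof of Theorem 1(b) follows their comparison of cumulative drift with cumulative noise. Liu et al. (2026) show, in bandit environments with a common optimal arm, that a mismatched shared baseline changes the regular estimator's path but not its limit.

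## 7 CONCLUSIONS

The alternate estimator keeps responding to critic error at saturated policies. This helps when the error is temporary, but a permanent approximation error accumulates in the actor's weights. Consequently, linear rewards and a small mean squared approximation error do not suffice for any useful guarantee on its limiting return.

**Limitations and Future Work:** These are worst-case results, and they do not contradict the experiments of Garg et al. Theorem 1 is asymptotic, assumes noiseless rewards, and uses features of unequal norms. The constant $\gamma$ in Theorem 4 can be very small on large state spaces. Theorem 3(b) proves non-convergence but gives no regret rate, and Theorem 5 is local.

We also keep the critic's features fixed. The mean alternate and regular updates differ by
$$\alpha\sum_s\mu_s\big(2\pi(+1|s)-1\big)\big(v_\pi(s)-b(s)\big)x_s.$$
A least-squares critic with the policy-dependent features $(2\pi(+1|s)-1)x_s$ would remove this term. Whether an online version can retain fast escape is open.

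## References

Aharoni, R., Duchet, P., Wajnryb, B. (1984). Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications, 103.*

Barto, A. G., Sutton, R. S., Anderson, C. W. (1983). Neuronlike adaptive elements that can solve difficult learning control problems. *IEEE Transactions on Systems, Man, and Cybernetics, 13*(5).

Chung, W., Thomas, V., Machado, M. C., Le Roux, N. (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML.*

Frémaux, N., Sprekeler, H., Gerstner, W. (2010). Functional requirements for reward-modulated spike-timing-dependent plasticity. *Journal of Neuroscience, 30*(40).

Garg, S., Tosatto, S., Pan, Y., White, M., Mahmood, A. R. (2022). An alternate policy gradient estimator for softmax policies. *AISTATS.* arXiv:2112.11622.

Hassibi, B., Sayed, A. H., Kailath, T. (1996). $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing, 44*(2).

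Higgins, D., Herzog, M. (2018). Failure to learn during roving, analysing the unsupervised bias hypothesis. *bioRxiv* 383398.

Liu, Z., Meng, Y., Zhao, Z., Liu, X., Chen, Y. (2026). Shared actors need not share critics: Effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481.

Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., Schuurmans, D. (2020). Escaping the gravitational pull of softmax. *NeurIPS.*

Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., Schuurmans, D. (2024). Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS.*

Mei, J., Osband, I. (2026). Delightful gradients accelerate corner escape. arXiv:2605.11908.

Meshulam, R. (1996). On products of contractions. *Discrete Mathematics, 154.*

Wan, Y., Naik, A., Sutton, R. S. (2021). Learning and planning in average-reward Markov decision processes. *ICML.*

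Williams, D. (1991). *Probability with Martingales.* Cambridge University Press.

Young, K. (2019). *Learning What to Remember: Strategies for Selective External Memory in Online Reinforcement Learning Agents.* M.Sc. thesis, University of Alberta.

Young, K., Sutton, R. S. (2020). Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268.

---

# Supplementary Material

## A Background

Unless stated otherwise, positive constants $c,C$ may depend on the task, features, gain, stepsizes and initial weights. Asymptotic statements hold almost surely, and their implied constants may be random.

The first lemma is the strong law for square-integrable martingales (Williams, 1991, §§12.13–12.14).

**Lemma 1.** *Let $X_t$ be uniformly bounded and determined by the end of round $t$. Let $V_t\ge0$ be determined before round $t$, with $\mathbb E_t\|X_t\|^2\le CV_t$. Then $\sum_{n<t}(X_n-\mathbb E_nX_n)$ converges on $\{\sum_nV_n<\infty\}$, and is $o(\sum_{n<t}V_n)$ otherwise.*

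In particular, for bounded $X_t\ge0$, the sums of $X_t$ and of $\mathbb E_tX_t$ are either both finite or asymptotically equal.

In the next lemma, the bound on $\omega_t$ rests on a theorem of Aharoni et al. (1984) and Meshulam (1996), whose proof we include. Identity (4) is the standard energy relation for least mean squares (see Hassibi et al., 1996).

**Lemma 2.** *For admissible $\beta$ and any sequence of states and rewards, $\|\omega_t\|\le\|\omega_0\|+C$, where $C$ depends only on $\phi$ and $r_{\max}$. Moreover,*

$$
R_t\delta_t=\Big(1-\tfrac\beta2\|\phi_{S_t}\|^2\Big)\delta_t^2+\frac{\Delta\|\omega_t\|^2}{2\beta}, \tag{4}
$$

*and almost surely*

$$
\frac1T\sum_{t<T}\sum_s\mu_sb_t(s)^2\le\frac1T\sum_{t<T}R_t^2+o(1). \tag{5}
$$

*Proof.* Each critic update is a convex combination of the identity and the orthogonal projections onto the hyperplanes $\{\phi_s^\top\omega=\pm r_{\max}\}$. These maps are affine and nonexpansive. It therefore suffices to bound $\|F(0)\|$ over all products $F$ of projections onto a finite family of hyperplanes.

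Let $W$ be the span of the normals, with orthogonal projection $P_W$. We prove two claims by induction on the size of the family, the empty family being trivial.

1. $\|F(0)\|\le C$ for every product $F$.
2. If $F$ uses every hyperplane, its linear part $L$ satisfies $\|Lv\|^2\le\|v\|^2-c\|P_Wv\|^2$.

Call a product a *block* if it uses every hyperplane and the last one applied occurs only once. Let $\nu$ be the unit normal of that hyperplane, and let $W'$ be the span of the other normals. The linear part of the preceding factors moves $v$ by at most $2\|P_{W'}v\|$. By induction,

$$
\|v\|^2-\|Lv\|^2\ge c'\|P_{W'}v\|^2+\big(|\nu^\top v|-2\|P_{W'}v\|\big)_+^2 .
$$

The right side depends only on $P_Wv$. It is continuous, homogeneous of degree two, and positive on $W\setminus\{0\}$. This proves claim 2 for blocks. Every product using all the hyperplanes begins with a block, so claim 2 follows.

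A block $F$ maps $W$ into itself, and by induction $\|F(v)\|\le\sqrt{1-c}\,\|v\|+C'$ there. Every product is a sequence of blocks followed by a product that omits some hyperplane. This proves claim 1.

Expanding $\|\omega_{t+1}\|^2$ gives (4). It implies $b_t(S_t)^2=(R_t-\delta_t)^2\le R_t^2-\Delta\|\omega_t\|^2/\beta$. Summing and applying Lemma 1 gives (5). ∎

Consequently, $\delta_t$ and $\Delta u_t$ in (1) are uniformly bounded. The last lemma is deterministic.

**Lemma 3.** *Let $h_t$ and $Q_t$ have bounded increments, with $Q_t\ge1$ nondecreasing and unbounded. Put $z_t=h_t/Q_t$. Call an open interval $I$ good if, for some $\eta_t\to0$, we have $h_t\ge h_m-\eta_tQ_t$ whenever $m<t$ and $z_m,\dots,z_{t-1}\in I$. If good intervals cover $(-\infty,0)$ and one of them is unbounded below, then $\liminf z_t\ge0$.*

*Proof.* Suppose $\liminf z_t<0$. If $z_t$ converges in $[-\infty,0)$, it eventually stays in one good interval. Then $h_t\ge-o(Q_t)$, a contradiction.

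Otherwise, choose $a<a'<0$ in one good interval $I$, strictly between the lower and upper limits of $z_t$. There are infinitely many downcrossings of $[a,a']$, and $|\Delta z_t|\le C(1+|z_t|)/Q_t$. So there are arbitrarily late $m<t$ with $z_m\ge a'$, $z_t\le a$, and $z_m,\dots,z_{t-1}\in I$. For these times,

$$
aQ_t\ge h_t\ge a'Q_m-\eta_tQ_t\ge(a'-\eta_t)Q_t,
$$

which is impossible for large $t$. ∎

## B PROOFS: The Three-State Counterexample

Let $k_t$ be the second coordinate of $u_t$, which is the slope of the logit. Then

$$
k_t=\frac{N\rho^\top u_t+(N+5)h_t}{N+10},\qquad \ell_t(1)=h_t-(N+1)k_t,\qquad \ell_t(3)=h_t+(N-1)k_t. \tag{6}
$$

### B.1 Proof of Theorem 1(a)

The main difficulty comes from policies that take the same action everywhere. Their values are affine, so the critic's error can vanish and learning can be arbitrarily slow near them. We handle this by measuring time through the critic's accumulated squared error:

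$$
Q_t=1+\alpha\sum_{n<t}\Big(1-\tfrac\beta2\|x_{S_n}\|^2\Big)\delta_n^2 .
$$

The factors in parentheses lie in $[\frac12,1]$. Since $\rho^\top\Delta u_t=\alpha R_t\delta_t$, Lemma 2 gives

$$
\rho^\top u_t=Q_t+O(1). \tag{7}
$$

For either action $a$, we have $A_n=2a\,\mathbb I(A_n=a)-a$. Also, $\sum_{n<t}\delta_nx_{S_n}=(\omega_t-\omega_0)/\beta$ is bounded. Hence

$$
u_t=2a\alpha\sum_{n<t}\mathbb I(A_n=a)\,\delta_nx_{S_n}+O(1). \tag{8}
$$

Wan et al. (2021) use a similar conservation law for differential Q-learning.

**Step 1: Using both actions produces error.** Let $p_t^\pm=\max_s\pi_t(\pm1|s)$. We claim that

$$
\mathbb E_t\delta_t^2\ge c\,p_t^+p_t^-. \tag{9}
$$

Draw $a_s\sim\pi_t(\cdot|s)$ independently for the three states. Then $\mathbb E_t\delta_t^2$ is the mean of $\sum_s\mu_s(a_sd_s-b_t(s))^2$. The two maxima can be attained at distinct states, so the three actions disagree with probability at least $p_t^+p_t^-$.

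If they disagree and $j$ is the odd one out, (2) gives
$$\Big|\sum_s\lambda_s\big(a_sd_s-b_t(s)\big)\Big|=2|\lambda_jd_j|>0.$$
The Cauchy–Schwarz inequality now yields (9).

**Step 2: $Q_t\to\infty$.** Suppose $Q_t$ is bounded. Since $\max(p_t^+,p_t^-)\ge\frac12$, Lemma 1 and (9) give $\sum_t\min(p_t^+,p_t^-)<\infty$. Each of $p_t^\pm$ changes by a bounded factor per round, so eventually the same sign always attains the minimum.

By Lemma 1, the corresponding action is taken finitely often. Then $u_t$ is bounded by (8), contradicting $\min(p_t^+,p_t^-)\to0$. Thus $Q_t\to\infty$. Lemma 1 also gives $\sum_{n<t}\mathbb E_n\delta_n^2=O(Q_t)$.

**Step 3: $h_t\ge-o(Q_t)$.** We apply Lemma 3. Put $z_t=h_t/Q_t$ and $z^\circ=-N/(N+5)$. By (6) and (7),

$$
\frac{k_t}{Q_t}=\frac{N+5}{N+10}\,(z_t-z^\circ)+o(1).
$$

We show that the following countably many intervals are good. Here $\xi$ ranges over small positive rationals.

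*Case 1: $I=(z^\circ+\xi,-\xi)$.* Along the times with $z_n\in I$, we have $h_n\to-\infty$ and $k_n\to+\infty$. Therefore $\pi_n(+1|1)$ and $\pi_n(+1|2)$ are $o(p_n^+)$, while $p_n^-\ge\frac12$. By (9) and Lemma 1, the number of such times $n<t$ with $A_n=+1$ and $S_n\ne3$ is $o(Q_t)$.

If $z_m,\dots,z_{t-1}\in I$, then (8) with $a=+1$ gives $u_t-u_m=\tau x_3+o(Q_t)$ for a scalar $\tau$, uniformly in $m$. Equation (7) gives $\tau d_3=Q_t-Q_m+o(Q_t)$. Thus

$$
h_t-h_m=\frac{K_3}{d_3}(Q_t-Q_m)+o(Q_t).
$$

Since $K_3/d_3>0$, the interval is good.

*Case 2: $I=(-\infty,z^\circ-\xi)$.* Now $h_n\to-\infty$ and $k_n\to-\infty$. The same argument applies with state 1 in place of state 3, because $K_1/d_1>0$.

*Case 3: $I$ is a sufficiently small neighborhood of $z^\circ$.* By (6), all three logits tend to $-\infty$ along the times with $z_n\in I$, so $p_n^+\to0$ along them. Let $X_n=\mathbb I(A_n=+1)\delta_nK_{S_n}$. Then

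$$
\mathbb E_nX_n=2\sum_s\lambda_sv_s^*\,\pi_n(+1|s)-\sum_s\mu_sK_s\,\pi_n(+1|s)\big(d_s+b_n(s)\big).
$$

The maximum $p_n^+$ is attained at state 1 or state 3. At both of these $\lambda_sv_s^*\ge3$, whereas $\lambda_2v_2^*\ge-2$. So the first term is at least $2p_n^+$.

The quantity $|d_s+b_n(s)|$ equals $|\delta_n|$ when action $-1$ is taken at $s$, and that action eventually has probability at least $\frac12$. The second term therefore has magnitude at most
$$Cp_n^+\sqrt{\mathbb E_n\delta_n^2}\le2p_n^++C'p_n^+\,\mathbb E_n\delta_n^2.$$
Hence $\mathbb E_nX_n\ge-o(\mathbb E_n\delta_n^2)$ at these times. Also $\mathbb E_nX_n^2\le C\,\mathbb E_n\delta_n^2$. Applying Lemma 1 to $\mathbb I(z_n\in I)X_n$ and using (8) shows that $I$ is good.

These intervals cover $(-\infty,0)$, and those of Case 2 are unbounded below. Lemma 3 gives the claim.

**Step 4: The policy saturates on the wrong action.** Substituting (7) into (6), each of $\ell_t(3)$ and $-\ell_t(1)$ equals a combination of $Q_t$ and $h_t$ with positive coefficients, up to $O(1)$. By Steps 2 and 3, both tend to infinity. So $\epsilon_t(1),\epsilon_t(3)\to0$.

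Since $\lambda_2=-2\mu_2$, equation (3) and Lemma 1 give

$$
\frac{h_T}{\alpha T}\ge7-\frac4T\sum_{t<T}\mu_2|b_t(2)|-o(1).
$$

The average of $R_t^2$ tends to $\sum_s\mu_sd_s^2\le(N+54)/(N+2)\le2$. By (5) and Cauchy–Schwarz,
$$\liminf_T\frac{h_T}{\alpha T}\ge7-4\sqrt2>1.$$
This proves the claims about $\pi_t$. The limiting return is $(10-N)/(N+2)$. ∎

### B.2 Proof of Theorem 1(b)

Let $q_t(s)=\pi_t(+1|s)\pi_t(-1|s)$. For the regular estimator,

$$
\mathbb E_t\Delta u_t=4\alpha\sum_s\mu_sq_t(s)d_sx_s,\qquad \mathbb E_t\|\Delta u_t\|^2\le C\sum_sq_t(s).
$$

Put $G_t(s)=4\alpha\mu_s\sum_{n<t}q_n(s)$, and now let $Q_t=1+\sum_sd_s^2G_t(s)$. If $Q_t$ were bounded, Lemma 1 would make $u_t$ bounded. Then $q_t(s)$ would be bounded below, a contradiction. So $Q_t\to\infty$, and Lemma 1 gives

$$
u_t=\sum_sG_t(s)d_sx_s+o(Q_t),\qquad \rho^\top u_t=Q_t+o(Q_t).
$$

Suppose $z_n=h_n/Q_n>-\frac12$. By (6), $k_n/Q_n\ge(1+|z_n|)/4-o(1)$. For large $n$, it follows that $|\ell_n(s)|\ge|h_n|+Q_n$ for $s=1,3$. Thus $q_n(1)$ and $q_n(3)$ are $o(q_n(2))$ along these times.

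Over any stretch of such times,
$$u_t-u_m=-(Q_t-Q_m)x_2+o(Q_t),\qquad\text{so}\qquad h_t-h_m=-2(Q_t-Q_m)+o(Q_t).$$
Hence $(-\infty,0)$ is a good interval for the sequence $-h_t-Q_t/2$. Lemma 3 gives $\limsup z_t\le-\frac12$, so $h_t\to-\infty$. Mistakes at the other two states cost at most $2(\mu_1|d_1|+\mu_3|d_3|)=20/(N+2)$. ∎

### B.3 Proof of Theorem 2

We have $\mathcal J^*-\mathcal J_t=2\sum_s\mu_s|d_s|\epsilon_t(s)$ and $|\lambda_s|\le\mu_s|d_s|N/3$. Let
$$H_T=\sum_{t<T}\alpha_t,\qquad Z_T=\sum_{t<T}\alpha_t(\mathcal J^*-\mathcal J_t),\qquad \gamma=\frac{18}{NB}.$$
Equation (3) and Lemma 1 give

$$
h_T\ge7H_T-\frac{NB}{3}Z_T-o(H_T).
$$

For all large $T$, the inequality $Z_T\le\gamma H_T$ therefore implies $h_T>0$, and so $\mathcal J^*-\mathcal J_T\ge\mu_2>\gamma$. Thus $Z_T-\gamma H_T$ has bounded increments and eventually cannot decrease while it is nonpositive. It is bounded below, which proves the theorem. ∎

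## C PROOFS: Escape and Convergence

**Theorem 3(a).** While $|u_t-u_0|<1$, the more likely action has gain at most $\Gamma e^{1-D}$, and the other action has probability at most $e^{1-D}$. So $\mathbb E_t|\Delta u_t|\le\alpha B(\Gamma+\sup\psi)e^{1-D}$. Apply Markov's inequality to the total movement up to time $T$ or the first exit, whichever comes first. ∎

**Theorem 3(b).** Let $\omega^*$ be the $\mu$-weighted least-squares fit to $v^*$, with residual $e_s=v_s^*-x_s^\top\omega^*$. Then $\sum_s\mu_se_sx_s=0$, so $(\mu_se_s)_s$ is a multiple of $\lambda$. The multiple is positive because $\sum_s\lambda_se_s=\kappa>0$. Hence

$$
\lambda_se_s>0\quad\text{for all three states}. \tag{10}
$$

Define
$$m_t(s)=a_s^*\ell_t(s),\qquad M_t=\min_sm_t(s),\qquad f_t=\sum_s\lambda_s\psi(m_t(s))x_s,$$
and let $\tilde\omega_t=\omega_t-\omega^*$ and $\Sigma=\sum_s\mu_sx_sx_s^\top$. A mistake has probability at most $\min(1,e^{-M_t})\le\psi(M_t)/\psi(0)$. Therefore

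$$
\begin{aligned}
\mathbb E_t\Delta h_t&=\alpha\sum_s\lambda_se_s\psi(m_t(s))-\alpha f_t^\top\tilde\omega_t+O(e^{-M_t}),\\
\mathbb E_t\Delta\omega_t&=-\beta\Sigma\tilde\omega_t+O(e^{-M_t}).
\end{aligned}
$$

To cancel the critic's fluctuations, set
$$Y_t=h_t-\frac\alpha\beta f_t^\top\Sigma^{-1}\tilde\omega_t.$$
By Lemma 2, $Y_t=h_t+O(1)$. The two drift equations and (10) give

$$
\mathbb E_t\Delta Y_t\ge c\,\psi(M_t)-Ce^{-M_t}-C\,\mathbb E_t\|\Delta f_t\|. \tag{11}
$$

The monotonicity assumptions make $\log\psi$ 1-Lipschitz. Since the logits have bounded increments, $\|f_t\|$ and $\|f_{t+1}\|$ are at most $C\psi(M_t)$. So is $\mathbb E_t\|\Delta u_t\|$. As $\Delta Y_t$ is bounded, it follows that $\mathbb E_t(\Delta Y_t)^2\le C\psi(M_t)$.

Now work on the event $\pi_t\to\pi^*$, where $M_t\to\infty$. Since $\Gamma=\infty$, we have $e^{-M_t}=o(\psi(M_t))$. We also have $\mathbb E_t\|\Delta f_t\|=o(\psi(M_t))$, for one of two reasons.

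- If $\psi(\infty)>0$, then $\psi(m_t(s))$ and all its possible next values tend to this positive limit.
- If $\psi(\infty)=0$, the Lipschitz property gives $\mathbb E_t\|\Delta f_t\|\le C\psi(M_t)\,\mathbb E_t\|\Delta u_t\|\le C'\psi(M_t)^2$.

By (11), eventually $\mathbb E_t\Delta Y_t\ge c\psi(M_t)/2$. Lemma 1 with $V_t=\psi(M_t)$ shows that $Y_t$ is bounded below. But $\pi_t\to\pi^*$ requires $h_t\to-\infty$. The event therefore has probability zero. ∎

## D PROOFS: The Size of the Critic

Let $\mathcal X$ and $\mathcal U$ be the spaces of functions on $\mathcal S$ that are linear in $x$ and in $\phi$, respectively. Let $\Pi$ be the orthogonal projection onto $\mathcal U$ in $L^2(\mu)$.

**Lemma 4.** *For a realizable task, let $e=v^*-\Pi v^*$ and $g=\sum_s\mu_sa_s^*e_sx_s$. If $a_j^*x_j^\top g<0$ for some state $j$, then the regret bound of Theorem 4 holds for this task.*

*Proof.* In this proof, $C$ does not depend on the stepsizes or initial weights. Bars denote averages over $t<T$. Put $y_T=\mathrm{Reg}_T/T$, so that $\bar\epsilon(s)\le Cy_T$, and let $\bar v$ be the average of $v_{\pi_t}$.

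Since $\omega_t$ is bounded, the average of $\delta_t\phi_{S_t}$ tends to zero. By Lemma 1, $\sum_s\mu_s\phi_s(\bar v(s)-\bar b(s))\to0$. Thus $\bar b=\Pi\bar v+o(1)$, and
$$\|\bar b-\Pi v^*\|\le Cy_T+o(1).$$

Given $S_t=s$, the conditional mean of $A_t\delta_t$ differs from $a_s^*(v_s^*-b_t(s))$ by at most $2\epsilon_t(s)(r_{\max}+|b_t(s)|)$. By Cauchy–Schwarz and (5), the average of this error is at most $C\sqrt{y_T}+o(1)$. Another application of Lemma 1 gives

$$
\Big\|\frac{u_T}{\alpha T}-g\Big\|\le C\sqrt{y_T}+o(1).
$$

Choose $\gamma>0$ such that
$$C\sqrt\gamma\,\|x_j\|<|x_j^\top g|\qquad\text{and}\qquad\gamma\le\tfrac12\mu_j\,|r(j,+1)-r(j,-1)|.$$
For large $T$, the inequality $y_T\le\gamma$ implies $\epsilon_T(j)>\frac12$, and hence $\mathcal J^*-\mathcal J_T\ge\gamma$. As in §B.3, $\mathrm{Reg}_T-\gamma T$ is bounded below. ∎

### D.1 Proof of Theorem 4

**Case 1: $\mathcal X\not\subseteq\mathcal U$.** Choose $f\in\mathcal X\setminus\mathcal U$, and set $r(s,+1)=f_s$ and $r(s,-1)=f_s-1$. Then $a^*\equiv+1$ and $e=f-\Pi f$. Writing $f_s=\rho^\top x_s$, we have $\rho^\top g=\|e\|_\mu^2>0$.

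So $g$ is a nonzero vector in the span of the $x_s$, and $x_j^\top g\ne0$ for some $j$. Replacing $f$ by $-f$ negates $g$. Lemma 4 applies to one of these two tasks.

**Case 2: $\mathcal X\subseteq\mathcal U$.** It suffices to find states $i\ne j$ such that

- $x_i$ is a vertex of the convex hull of the actor's features,
- the indicator $\mathbf 1_i$ is not in $\mathcal U$, and
- $x_i^\top x_j>0$.

Indeed, because the actor has a bias, there is then a vector $\rho$ with $\rho^\top x_i=1$ and $\rho^\top x_s<0$ for $s\ne i$. Set $r(s,+1)=\rho^\top x_s$ and $r(s,-1)=0$. Then $v^*=\mathbf 1_i$ and $\mu_ie_i=\|e\|_\mu^2>0$. Since $e$ is orthogonal to $\mathcal X$, we get $g=2\mu_ie_ix_i$. As $a_j^*=-1$, Lemma 4 applies.

Under condition 2, the features are distinct points on a sphere, so all are vertices. Some indicator lies outside $\mathcal U$ because the critic is not tabular. Any other state serves as $j$.

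Under condition 1, $\mathbf 1_i\notin\mathcal U$ whenever $x_i$ has a nonzero coefficient in some linear dependence. Suppose some $x_j$ is not a vertex, and write it as a convex combination of vertices with positive weights. Since $\|x_j\|^2>0$, one of these vertices has a positive inner product with $x_j$, and it serves as $x_i$.

If instead all the features are vertices, take a nontrivial dependence $\sum_s\tau_sx_s=0$. The bias implies $\sum_s\tau_s=0$ and
$$\sum_{\tau_s>0}\tau_sx_s=\sum_{\tau_s<0}|\tau_s|x_s\ne0.$$
The two sides have a positive inner product. So $x_i^\top x_j>0$ for some pair with $\tau_i>0>\tau_j$. ∎

### D.2 Proof of Theorem 5

Here constants do not depend on $\alpha\le1$ or on $u_0$. Let $\rho=\rho_+-\rho_-$, let $D_s=a_s^*\rho^\top x_s>0$ be the reward gap, and define

$$
\mathcal L(u)=\sum_s\mu_sD_s\exp(-a_s^*u^\top x_s).
$$

Since $-\rho^\top\nabla\mathcal L\ge(\min_sD_s)\mathcal L$, we have $c\mathcal L\le\|\nabla\mathcal L\|\le C\mathcal L$.

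**Alternate estimator.** Choose $\omega_0$ so that $b_0=v^*$, and put $\tilde\omega_t=\omega_t-\omega_0$. Because the $\phi_s$ are independent, there is a linear map $F$ with $F\phi_s=a_s^*x_s$ for every $s$. Define
$$\tilde u_t=u_t-\frac\alpha\beta F\tilde\omega_t,\qquad L_t=\mathcal L(\tilde u_t),\qquad Z_t=\|\tilde\omega_t\|^2.$$
Then $\tilde u_t$ changes only on mistakes:

$$
\Delta\tilde u_t=2\alpha\,\mathbb I(A_t\ne a_{S_t}^*)\,\big(D_{S_t}+\tilde\omega_t^\top\phi_{S_t}\big)\,a_{S_t}^*x_{S_t}.
$$

By Lemma 2, $\tilde\omega_t$ is bounded. When $L_t\le1$, we therefore have $\epsilon_t(s)=\exp(-a_s^*\tilde u_t^\top x_s)\,(1+O(L_t+\sqrt{Z_t}))$. This gives $\|\Delta\tilde u_t\|\le C\alpha$ and

$$
\mathbb E_t\Delta\tilde u_t=-2\alpha\nabla\mathcal L(\tilde u_t)+O\big(\alpha L_t(L_t+\sqrt{Z_t})\big),\qquad \mathbb E_t\|\Delta\tilde u_t\|^2\le C\alpha^2L_t. \tag{12}
$$

Taylor's theorem yields $\mathbb E_t\Delta L_t\le-\alpha L_t^2\,\big(c-C(\alpha+L_t+\sqrt{Z_t})\big)$. Using $C\sqrt{Z_t}\le c/4+C'Z_t$, we obtain, for small $\alpha$ and $L_t$,

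$$
\mathbb E_t\Delta L_t\le-c_1\alpha L_t^2+C_1L_t^2Z_t.
$$

A correct action at $s$ leaves $L_t$ unchanged and reduces $Z_t$ by at least $\beta(\tilde\omega_t^\top\phi_s)^2$. A mistake has probability at most $CL_t$ and leaves $L_{t+1}Z_{t+1}\le CL_t$. Since $\tilde\omega_t$ lies in the span of the $\phi_s$, for small $L_t$ we get

$$
\mathbb E_t\Delta(L_tZ_t)\le-c_2L_tZ_t+C_2L_t^2.
$$

Set $\theta=c_1\alpha/(2C_2)$ and $Y_t=L_t(1+\theta Z_t)$. The last two inequalities give a threshold $y>0$, depending on $\alpha$, such that

$$
\mathbb E_t\Delta Y_t\le-\tfrac12c_1\alpha L_t^2\qquad\text{whenever }Y_t\le y.
$$

Take $u_0$ to be a multiple of $\rho$ large enough that $Y_0\le\eta y$. Stopped on first exceeding $y$, the process $Y_t$ is a nonnegative supermartingale. With probability at least $1-\eta$ it never exceeds $y$, and on that event $\sum_tL_t^2<\infty$. Thus $L_t\to0$. Since $u_t-\tilde u_t$ is bounded, $\pi_t\to\pi^*$.

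**Regular estimator.** Take $\omega_0=0$. For any critic,
$$\mathbb E_t\Delta u_t=2\alpha\sum_s\mu_s\epsilon_t(s)\big(1-\epsilon_t(s)\big)D_sa_s^*x_s.$$
Together with Lemma 2, this shows that (12) holds with $\tilde u_t=u_t$ and with $Z_t$ replaced by zero. The same argument applies with $Y_t=L_t$. ∎
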